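# On a Short Convergence Proof for the Randomized Sampling Kaczmarz Method with Application in Linear Feasibility

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the convergence theorem of Sun, Gu, and Tang for the randomized sampling Kaczmarz method. As in their theorem, the system $Ax=b$ is consistent, the nonzero matrix $A$ has arbitrary shape, rank, and row norms, and the initial vector lies in the range of $A^*$. Adapting an idea of Eldar and Needell, we compare the residual of the working row with that of the first row drawn. The proof then becomes one chain of inequalities in which the sample size never appears. It also replaces $m^2$ by $m$ in the stated rate, where $m$ is the number of rows. For feasible systems of linear inequalities with unit rows, the same idea removes the combinatorics from a convergence proof of De Loera, Haddock, and Needell.

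## 1. Introduction

Consider a consistent system of linear equations
$$
Ax=b, \tag{1}
$$
with a nonzero matrix $A\in\mathbb C^{m\times n}$. Write $A^{(i)}$ for row $i$ of $A$, $b^{(i)}$ for entry $i$ of $b$, and $(\cdot)^*$ for the conjugate transpose. A step of the Kaczmarz method [1] chooses a working row $j$ and projects the iterate onto the corresponding hyperplane:
$$
x_{t+1}=x_t+\frac{b^{(j)}-A^{(j)}x_t}{\|A^{(j)}\|_2^2}\,(A^{(j)})^*. \tag{2}
$$
Strohmer and Vershynin [2] obtained a linear rate in expectation by drawing $j$ with probability proportional to $\|A^{(j)}\|_2^2$. Bai and Wu [3] let the whole residual vector guide the choice. The randomized sampling Kaczmarz (RSK) algorithm of Sun, Gu, and Tang [4] inspects only $k$ random rows and uses the one with the largest absolute residual. Their main result [4, Theorem 1] states that, for $x_0$ in the range of $A^*$, each step multiplies the mean squared error by at most
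$$
1-\frac{\lambda}{m^2M}. \tag{3}
$$
Here and below, $\lambda$ is the smallest positive eigenvalue of $A^*A$, and $M=\max_i\|A^{(i)}\|_2^2$.

The same selection rule had appeared in the sampling Kaczmarz–Motzkin (SKM) method of De Loera, Haddock, and Needell [5], whose analysis was refined by Haddock and Ma [6]. The proofs in [4–6] all work with the entire sample, through sample means, order statistics, or sums over all $k$-element subsets.

We show that one member of the sample suffices. The first index drawn is uniform, and the working row has an absolute residual at least as large. This proves (3), with $m$ in place of $m^2$.

The closest earlier idea is due to Eldar and Needell [7]. In a different algorithm, they test the chosen row against the first sampled row, so that a step is never worse than a randomized Kaczmarz step. That comparison of errors is false for RSK (Example 2), but a comparison of residuals is enough. The projection identity and the eigenvalue bound that we use are standard [2]. We also claim no novelty for the factor $1-\lambda/(mM)$. It is known for unit rows [5, 6], and Nutini et al. [8, Section 4.1] give it for arbitrary row norms when $k=1$ or $k=m$. Our contribution is the short proof for all $k$.

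Section 2 recalls the algorithm, and Section 3 proves the theorem. Section 4 compares the proof with earlier ones. Section 5 applies the idea to linear inequalities, and Section 6 concludes.

## 2. The RSK Algorithm

**Algorithm 1** (RSK [4]). Given $A$, $b$, $x_0$, and $1\le k\le m$, repeat for $t=0,1,2,\ldots$:

1. Independently of the past, draw distinct indices $i_1,\ldots,i_k$ uniformly from $\{1,\ldots,m\}$.
2. Choose $j$ among them to maximize $|b^{(j)}-A^{(j)}x_t|$, breaking ties arbitrarily.
3. Compute $x_{t+1}$ by (2). If $A^{(j)}=0$, set $x_{t+1}=x_t$ instead.

In [4], all residuals are divided by $\|A\|_F$, which does not affect the choice of $j$. If the sample is supplied as an unordered set, we list it in uniformly random order for the analysis. In either case, $i_1$ is uniform on $\{1,\ldots,m\}$.

Let $\mathbb E_t$ denote expectation conditional on the steps that produced $x_t$, and let $R(A^*)$ be the range of $A^*$. The least-norm solution $x_*=A^\dagger b$ is the solution of (1) that lies in $R(A^*)$.

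## 3. Convergence Analysis of the RSK Algorithm

**Theorem 1.** *Suppose that (1) is consistent, $A\ne0$, $x_0\in R(A^*)$, and $1\le k\le m$. Then, for every $t\ge0$, the RSK iterates satisfy*
$$
\begin{aligned}
\mathbb E\|x_{t+1}-x_*\|_2^2&\le\Big(1-\frac{\lambda}{mM}\Big)\,\mathbb E\|x_t-x_*\|_2^2,\\
\mathbb E\|x_t-x_*\|_2^2&\le\Big(1-\frac{\lambda}{mM}\Big)^{t}\,\|x_0-x_*\|_2^2 .
\end{aligned} \tag{4}
$$
*In particular, $x_t\to x_*$ in mean square, and both bounds hold with the factor (3), as asserted in [4, Theorem 1].*

*Proof.* Put $e_t=x_t-x_*$. Since $b=Ax_*$, row $i$ has absolute residual $|A^{(i)}e_t|$, and the update subtracts from $e_t$ its orthogonal projection onto the span of $(A^{(j)})^*$. Hence $e_t$ stays in $R(A^*)$, and the Pythagorean theorem gives
$$
|A^{(j)}e_t|^2=\|A^{(j)}\|_2^2\big(\|e_t\|_2^2-\|e_{t+1}\|_2^2\big)\le M\big(\|e_t\|_2^2-\|e_{t+1}\|_2^2\big). \tag{5}
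$$
On $R(A^*)=(\ker A^*A)^\perp$, every eigenvalue of the Hermitian matrix $A^*A$ is at least $\lambda$. Therefore
$$
\begin{aligned}
\lambda\|e_t\|_2^2\le\|Ae_t\|_2^2
&=m\,\mathbb E_t|A^{(i_1)}e_t|^2 &&\text{since } i_1 \text{ is uniform}\\
&\le m\,\mathbb E_t|A^{(j)}e_t|^2 &&\text{by the choice of } j\\
&\le mM\big(\|e_t\|_2^2-\mathbb E_t\|e_{t+1}\|_2^2\big) &&\text{by (5).}
\end{aligned} \tag{6}
$$
Taking expectations and rearranging gives the first bound. Its factor lies in $[0,1)$ because $0<\lambda\le\operatorname{tr}(A^*A)\le mM$, so iteration gives the second bound and convergence. Finally, this factor is at most (3) because $m\le m^2$. $\square$

**Remark 1.** The proof uses only two properties of the selection rule: $i_1$ is uniform given the past, and the absolute residual of row $j$ is at least that of row $i_1$. The other candidates may therefore be drawn with replacement or chosen deterministically, and their number may depend on the residuals already seen.

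## 4. Comparisons and Examples

### 4.1. Proof Comparison

The proofs in [4–6] share with ours a projection step and a bound on the error in terms of the residual. They differ in how they estimate the expected squared residual of the working row, as Table 1 shows.

**Table 1.** Treatment of the random sample.

| Proof | Steps used |
|---|---|
| De Loera, Haddock, and Needell [5, Section 2], unit rows | Sort the residuals, count the samples in which each is largest, prove a Chebyshev sum inequality, and apply a binomial identity. |
| Haddock and Ma [6, Section 3] | Introduce an iterate-dependent distribution on subsets and a "dynamic range," count over all subsets, and change measure to reach uniform sampling with unequal row norms. |
| Sun, Gu, and Tang [4, Section 3.2] | Bound the sample maximum below by the sample mean, then identify the expected sample mean with the population mean. |
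| This paper | Compare with the single uniform index $i_1$. |

The sample-mean argument is the shortest of the three earlier ones, once its printed form is corrected (Example 1). Our saving over it is modest: we need no sum over the sample, no computation of the expected sample mean, and no fixed sample size.

The saving over [5, 6] is larger, although those papers also prove finer bounds that depend on the current iterate. Section 5 recovers the finer bound of [5]. We do not reprove the dynamic-range bound of [6], which is not part of the theorem in [4].

### 4.2. Two Examples

**Example 1.** Let $A=I_m$, $b=0$, and $x_0=(1,\ldots,1)^T$, so that $\lambda=M=1$. For every $k$, the first step sets one coordinate to zero and lowers the squared error from $m$ to $m-1$. All relations in (6) are then equalities at $t=0$. Thus the coefficient $1/m$ in the first bound of (4) cannot be replaced by a larger number depending only on $m$ and $k$.

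For $m\ge2$, this example also shows that display (10) of [4] is incorrect as printed: its left side is $1$ and its right side is $m$. The sample-mean argument requires sums of squared residuals where that display has squares of sums.

**Example 2.** Let $A=\operatorname{diag}(3,1)$, $b=0$, $x_0=(1,2)^T$, and $k=2$. The absolute residuals are $3$ and $2$, so RSK selects the first row and leaves squared error $4$. A uniformly random row leaves expected squared error $2.5$, and the rule of [2] leaves $3.7$. An RSK step can therefore be worse than a step of either randomized method. This is why (6) compares residuals and applies the projection identity only to the working row.

## 5. Application in Linear Feasibility

Let $A\in\mathbb R^{m\times n}$ have rows of unit norm, and suppose that $P=\{x\in\mathbb R^n:Ax\le b\}$ is nonempty. Let $L>0$ satisfy
$$
d(x,P)\le L\,\|(Ax-b)^+\|_2\qquad\text{for all }x\in\mathbb R^n, \tag{7}
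$$
where $d$ is Euclidean distance and $(\cdot)^+$ is the entrywise positive part. Hoffman's theorem [9] states that such an $L$ exists.

Fix $0<\omega\le2$ and put $r_t=(Ax_t-b)^+$. The SKM method draws $k$ indices as in Algorithm 1, chooses $j$ among them to maximize $r_t^{(j)}$, and sets
$$
x_{t+1}=x_t-\omega\,r_t^{(j)}(A^{(j)})^T.
$$

**Theorem 2** (De Loera, Haddock, and Needell [5, Theorem 1]). *Under these assumptions, let $s_t$ be the number of inequalities satisfied by $x_t$, and put $N_t=\max\{m-s_t,\;m-k+1\}$. Then*
$$
\mathbb E_t\,d(x_{t+1},P)^2\le\Big(1-\frac{\omega(2-\omega)}{N_tL^2}\Big)\,d(x_t,P)^2. \tag{8}
$$

*Proof.* We begin with the usual projection estimate, as in [5]. Let $z$ be the point of $P$ nearest to $x_t$. Since $A^{(j)}z\le b^{(j)}$, we have $r_t^{(j)}A^{(j)}(x_t-z)\ge(r_t^{(j)})^2$. Expanding the square gives
$$
d(x_{t+1},P)^2\le\|x_{t+1}-z\|_2^2\le d(x_t,P)^2-\omega(2-\omega)\big(r_t^{(j)}\big)^2. \tag{9}
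$$

Before sampling, fix a set $S$ of $N_t$ indices that includes those of all violated inequalities. At most $k-1$ indices lie outside $S$, so the sample meets $S$. Let $i$ be the first drawn index that lies in $S$. Permuting the elements of $S$ preserves the distribution of the ordered sample, so $i$ is uniform on $S$. Since $r_t$ vanishes outside $S$, (7) gives
$$
L^{-2}d(x_t,P)^2\le\|r_t\|_2^2=N_t\,\mathbb E_t\big(r_t^{(i)}\big)^2\le N_t\,\mathbb E_t\big(r_t^{(j)}\big)^2 .
$$
Substituting this into the conditional expectation of (9) proves (8). $\square$

## 6. Conclusion

For a consistent system and an initial vector in $R(A^*)$, the RSK convergence theorem follows from comparing the working residual with the residual of the first row drawn. This comparison gives the factor $1-\lambda/(mM)$, which is attained in one step for every $m$ and $k$. Applied to the first draw inside a suitable set, it also gives the SKM bound of [5] for feasible inequalities with unit rows, without sorting residuals or counting samples.

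## References

Section and theorem numbers for [5–8] refer to the arXiv versions.

[1] S. Kaczmarz, "Angenäherte Auflösung von Systemen linearer Gleichungen," *Bulletin International de l'Académie Polonaise des Sciences et des Lettres A*, vol. 35, pp. 355–357, 1937.

[2] T. Strohmer and R. Vershynin, "A randomized Kaczmarz algorithm with exponential convergence," *Journal of Fourier Analysis and Applications*, vol. 15, pp. 262–278, 2009.

[3] Z.-Z. Bai and W.-T. Wu, "On greedy randomized Kaczmarz method for solving large sparse linear systems," *SIAM Journal on Scientific Computing*, vol. 40, pp. A592–A606, 2018.

[4] M.-L. Sun, C.-Q. Gu, and P.-F. Tang, "On randomized sampling Kaczmarz method with application in compressed sensing," *Mathematical Problems in Engineering*, vol. 2020, Article ID 7464212, 2020.

[5] J. A. De Loera, J. Haddock, and D. Needell, "A sampling Kaczmarz–Motzkin algorithm for linear feasibility," *SIAM Journal on Scientific Computing*, vol. 39, pp. S66–S87, 2017, arXiv:1605.01418.

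[6] J. Haddock and A. Ma, "Greed works: an improved analysis of sampling Kaczmarz–Motzkin," *SIAM Journal on Mathematics of Data Science*, vol. 3, pp. 342–368, 2021, arXiv:1912.03544.

[7] Y. C. Eldar and D. Needell, "Acceleration of randomized Kaczmarz method via the Johnson–Lindenstrauss lemma," *Numerical Algorithms*, vol. 58, pp. 163–177, 2011, arXiv:1008.4397.

[8] J. Nutini, B. Sepehry, I. Laradji, M. Schmidt, H. Koepke, and A. Virani, "Convergence rates for greedy Kaczmarz algorithms, and faster randomized Kaczmarz rules using the orthogonality graph," in *Proceedings of the Conference on Uncertainty in Artificial Intelligence*, 2016, arXiv:1612.07838.

[9] A. J. Hoffman, "On approximate solutions of systems of linear inequalities," *Journal of Research of the National Bureau of Standards*, vol. 49, pp. 263–265, 1952.
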